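# Recovering an Integrated Functional Time Series from Its Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curves observed over time are often measured on a scale on which no linear model holds. This motivates statistics, such as depth-based record counts, that use only the pointwise ranks of the curves. Here we show that the ranks of an integrated series retain almost the whole series. At each argument, we sort the observations and separate consecutive values by the reciprocal of the number of times the series crosses the gap between them. Suppose that, after unknown increasing transformations, the data form a driftless $I(1)$ linear process that is integrated and satisfies a Cramér condition at every argument. Then these scores reproduce the latent path uniformly in time, up to pointwise location and scale. The path has size $\sqrt n$. The error is $O_P(\log^7 n)$ if the innovations have an exponential moment, and $O_P(n^{2/p}\log^5 n)$ if they have $p\ge4$ moments. For a Gaussian random walk, no function of the ranks has error $o_P(\sqrt{\log n})$. When $p>4$, we obtain a consistent rank estimator of the number of stochastic trends, and a rank unit root test that is asymptotically valid for any number of trends. In the scalar Gaussian model started at zero, the test attains, at any chosen local alternative, the power envelope of an observer who knows the transformation.

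**Some key words:** Functional unit root test; Level crossings; Monotone invariance; Power envelope; Strong approximation.

**Short title:** Integrated Series from Ranks

## 1 Introduction

Mortality schedules, yield curves and daily wind profiles are examples of functional time series. One of the first decisions in their analysis is whether they contain stochastic trends. The usual methods assume that the observed curves follow a linear model (Chang et al., 2016; Nielsen et al., 2023). However, linearity depends on the scale of measurement. It may hold for rates, for log rates, or for some other transformation, and the right transformation may vary along the curve. Methods that are invariant under increasing transformations avoid this choice.

Martínez-Hernández and Genton (2019) proposed such a method. They define record curves through a functional depth, and they use the number of records to test for a general $I(1)$ functional process. The modified band depth and the extremal depth, which they use, depend only on pointwise ranks. Their proposal leads to a basic question: how much of an integrated series can be learned from its pointwise ranks? The answer determines what any method with this invariance can achieve.

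For scalar series, invariant tests go back to Granger and Hallman (1991), who applied the Dickey–Fuller test to the ranks of the levels. These ranks are a random nonlinear distortion of the path, and they lead to different limit laws (Breitung, 2001; Fotopoulos and Ahn, 2003). Other invariant tests count level crossings or records (Burridge and Guerre, 1996; Aparicio et al., 2006). Tests based on the ranks of the *increments* have a developed optimality theory (Breitung and Gouriéroux, 1997; Zhou et al., 2019), but they are not invariant under transformations of the levels.

It is also known that the ordering of a random walk carries some metric information. The probabilities of ordinal patterns depend on the step distribution (Elizalde and Martinez, 2014; Denoncourt, 2019; Mateos Roig et al., 2026). The closest pathwise result that we know is due to Marckert and Mokkadem (2003). For the skip-free walk that encodes a Galton–Watson tree, they show that a multiple of a backward record count approximates the walk to within $n^{1/4+\delta}$, for any $\delta>0$.

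This paper makes three contributions. They concern driftless $I(1)$ linear processes that satisfy a Cramér condition at every argument (Assumptions 1–3 below).

1. We give an explicit function of the ranks, with no tuning parameter, that recovers the latent path up to location and scale. The error is $O_P(\log^7n)$ when the innovations have an exponential moment. The increments may be serially dependent and asymmetric, and their law is unknown.
2. We prove a lower bound of order $\sqrt{\log n}$ for the Gaussian random walk. Thus, in that model, the best possible error lies between two powers of $\log n$.
3. With more than four moments, we obtain an invariant functional unit root test and an invariant estimator of the number of trends. In the scalar Gaussian model of Elliott et al. (1996), the invariance costs no asymptotic power.

Section 2 states the model. Section 3 defines the scores, and Section 4 gives their properties. Section 5 applies them to unit root testing, and Section 6 discusses limitations. All proofs are in the Appendix.

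## 2 Preliminaries

### 2.1 $I(1)$ functional processes

Let $\mathcal T\subset[0,1]$ be compact. A single point gives a scalar series, and a finite set gives a vector series. We use the $I(1)$ model of Beare et al. (2017), in a form that allows evaluation at a point.

**Assumption 1.** The variables $\varepsilon_t$, $t\in\mathbb Z$, are i.i.d. and centered in a separable Banach space. The latent curves satisfy
$$
\Delta_t:=X_t-X_{t-1}=\sum_{j\ge0}\Phi_j(\varepsilon_{t-j}),
$$
where the $\Phi_j$ are linear operators into $C(\mathcal T)$ with norms $\theta_j$, and $\sum_j(1+j)\theta_j<\infty$.

**Assumption 2.** There are $c_0>0$ and $j_0$ such that, for all $j\ge j_0$, $s\in\mathcal T$ and $\xi\in\mathbb R$,
$$
\big|\mathbb E\exp\{i\xi(\Phi_0+\dots+\Phi_j)(\varepsilon_0)(s)\}\big|\le \exp\{-c_0\min(\xi^2,1)\}.
$$

Write $\Phi=\sum_j\Phi_j$. Assumption 2 is a Cramér condition, and it forces the series to be integrated at every $s$. For Gaussian innovations it says only that the long-run variance $\operatorname{Var}\{\Phi(\varepsilon_0)(s)\}$ is bounded away from zero. For a scalar linear process it holds if $\Phi\ne0$ and $\varepsilon_0$ has a density.

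**Assumption 3.** We have $\mathbb E\|\varepsilon_0\|^4<\infty$. The numbers $M_n$ satisfy $\log n\le M_n\le n^{1/4}$ for large $n$, and
$$
n\,\mathbb E\big[\|\varepsilon_0\|\mathbf 1\{\|\varepsilon_0\|>M_n\}\big]=o(M_n).
$$

If $\|\varepsilon_0\|$ has $p\ge4$ moments, we may take $M_n=n^{1/p}$. If it has an exponential moment, as it does in the Gaussian case, we may take a large multiple of $\log n$.

Put $\mu(s)=\mathbb E|\Delta_1(s)|$. Under these assumptions $\mu$ is bounded away from zero and infinity.

### 2.2 Pointwise ranks

We observe
$$
Y_t(s)=g_s\{X_t(s)\},\qquad t=0,\dots,n,
$$
where each $g_s$ is unknown and strictly increasing. No smoothness of $g_s$ is assumed. The pointwise ranks are
$$
R_t(s)=\#\{0\le u\le n:Y_u(s)\le Y_t(s)\}.
$$
They are the same for $Y$ and $X$. A statistic is invariant under all pointwise strictly increasing transformations exactly when it is a function of these ranks. In particular, the location and scale of $X(s)$ cannot be recovered from them.

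## 3 Definition of Crossing Scores

### 3.1 The Laplace random walk

As motivation, consider a scalar random walk with step density $e^{-|x|/\mu}/(2\mu)$. Let $d_1,\dots,d_n$ be the gaps between consecutive order statistics of $X_0,\dots,X_n$, and let $C_j$ be the number of steps that cross the $j$th gap. The $C_j$ depend only on the ranks, and
$$
\sum_t|\Delta_t|=\sum_jC_jd_j .
$$
Given the ranks, the gaps are therefore independent exponential variables with means $\mu/C_j$. This is the computation behind the formula of Denoncourt (2019) for ordinal pattern probabilities of the Laplace walk.

For other step distributions, or dependent steps, there is no such factorization. We use the same estimate of the gaps nonetheless.

### 3.2 Crossing scores for curves

**Definition 1.** For $s\in\mathcal T$ and $0\le u\le n$, let
$$
C_u(s)=\#\big\{1\le t\le n:\ \min\{R_{t-1}(s),R_t(s)\}\le R_u(s)<\max\{R_{t-1}(s),R_t(s)\}\big\}.
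$$
The *crossing scores* are the curves
$$
\widehat X_t(s)=\sum_{u:\,R_u(s)<R_t(s)}\frac1{C_u(s)}\;-\sum_{u:\,R_u(s)<R_0(s)}\frac1{C_u(s)} .
$$

Every denominator is at least one. At each $s$, the scores require one sort and two cumulative sums. They can be read as a variance-stabilizing transformation in which crossings estimate the local volatility. Unlike the kernel volatility estimator of Florens-Zmirou (1993), they use no bandwidth and no distances between observations.

## 4 Properties of Crossing Scores

Define
$$
\mathcal E_n(s)=\max_{0\le t\le n}\big|\mu(s)\widehat X_t(s)-\{X_t(s)-X_0(s)\}\big|,\qquad r_n=M_n^2\log^5n .
$$

**Theorem 1.** Under Assumptions 1–3, there are events $\Omega_n$ with $P(\Omega_n)\to1$ that have the following property. For every $a>0$ there is a constant $K$ such that, for all large $n$,
$$
\sup_{s\in\mathcal T}P\big(\Omega_n\cap\{\mathcal E_n(s)>Kr_n\}\big)\le n^{-a}.
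$$
Moreover, $(\int\mathcal E_n^2\,d\nu)^{1/2}=O_P(r_n)$ for every probability measure $\nu$ on $\mathcal T$. The maximum of $\mathcal E_n$ over a deterministic grid with polynomially many points is also $O_P(r_n)$.

Proof: See Appendix.

The rate is $\log^7n$ with an exponential moment. With $p$ moments it is $n^{2/p}\log^5n$, which is $o(\sqrt n)$ when $p>4$.

A record count measures a distance of order $\sqrt n$ with about $\sqrt n$ steps, so its natural error is $n^{1/4}$. The crossing scores measure the same distance with a positive fraction of all $n$ steps. The difficulty is that the weights $1/C_u$ depend on the whole path, so the error is not a martingale. We therefore estimate the weights and the measure that they integrate separately, and combine the estimates path by path.

The scores also recover individual increments, and hence the short-run dynamics.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold and that $\|\varepsilon_0\|$ has an exponential moment. Then, for each $s$,
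$$
\frac1n\sum_{t=1}^n\big[\mu(s)\{\widehat X_t(s)-\widehat X_{t-1}(s)\}-\Delta_t(s)\big]^2=O_P(n^{-1/2}\log^5n).
$$

Proof: See Appendix.

Some power of $\log n$ in Theorem 1 is unavoidable, even if the step distribution is known and the location and scale are chosen after seeing the latent path.

**Theorem 2.** Let $X_0,\dots,X_n$ be a scalar random walk with standard normal steps. For each $n$, let $(T_0,\dots,T_n)$ be any function of its ranks. If $z_n=o(\sqrt{\log n})$, then
$$
P\Big(\inf_{a>0,\,b\in\mathbb R}\ \max_{0\le t\le n}|aT_t+b-X_t|\le z_n\Big)\to0 .
$$

Proof: See Appendix.

## 5 Application to Functional Unit Root Test

In this section, the null hypothesis $H_0$ is that Assumptions 1 and 2 hold and $\mathbb E\|\varepsilon_0\|^p<\infty$ for some $p>4$. We take $M_n\le n^{1/p}$. Fix a probability measure $\nu$ on $\mathcal T$, and let $\Lambda$ be the covariance operator of $\Phi(\varepsilon_0)/\mu$ in $L^2(\nu)$. Its rank $d\in\{1,2,\dots,\infty\}$ is the number of stochastic trends. Division by $\mu$ does not change this rank.

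### 5.1 An invariant test

Assume that $\omega^2=\operatorname{Var}\{\int\Phi(\varepsilon_0)/\mu\,d\nu\}>0$. This is automatic if $\nu$ is a point mass. Choose block lengths $m=m_n$ with $m/n\to0$ and $m/r_n^2\to\infty$. The choice $m=\lfloor n/\log n\rfloor$ always works. For a fixed $\bar c<0$, put
$$
\hat x_t=\int\widehat X_t\,d\nu,\qquad \hat\omega^2=\frac1n\sum_{1\le j\le n/m}(\hat x_{jm}-\hat x_{(j-1)m})^2,
$$
$$
P_n=\frac1{\hat\omega^2}\Big(\frac{\bar c^2}{n^2}\sum_{t=1}^n\hat x_{t-1}^2-\frac{\bar c}{n}\hat x_n^2\Big),\qquad U_n=\int\sum_{t=1}^n|R_t-R_{t-1}|\,d\nu,
$$
with $P_n=0$ if $\hat\omega=0$. The form of $P_n$ is taken from Elliott et al. (1996).

Let $W_0$ be a standard Brownian motion. Let $W_c$ solve $dW_c(u)=cW_c(u)\,du+dW_0(u)$ with $W_c(0)=0$, and put
$$
\mathcal P_c=\bar c^2\int_0^1W_c(u)^2\,du-\bar c\,W_c(1)^2 .
$$
Let $q_\alpha$ be the $\alpha$-quantile of $\mathcal P_0$. We reject $H_0$ if $P_n<q_\alpha$ or $U_n>n^{7/4}$.

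**Corollary 1.**

1. Under $H_0$, with $\omega>0$, we have $P_n\overset d\to\mathcal P_0$, and the rejection probability tends to $\alpha$. This holds for every $d$.
2. Let the series be scalar, with $X_0=0$ and $X_t=(1+c/n)X_{t-1}+v_t$ for some $c\le0$. Suppose that $v_t=\sum_{j\ge0}\delta_j\varepsilon_{t-j}$ has standard normal innovations and a strictly positive spectral density, and that $\sum_jj|\delta_j|<\infty$. Then the rejection probability tends to $P(\mathcal P_c<q_\alpha)$. At $c=\bar c$, this is the limiting power of the most powerful level-$\alpha$ test that observes $X$ and knows the law of $v$.
3. Let $(Y_t^*)$ be a stationary ergodic sequence of jointly measurable curves with $\int P\{Y_1^*(s)\ne Y_0^*(s)\}\,\nu(ds)>0$. Suppose that, for a fixed $\delta>0$, the sample contains $\lfloor\delta n\rfloor$ consecutive curves distributed as a segment of $(Y_t^*)$. Then the rejection probability tends to one, whatever the other curves are.

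Proof: See Appendix.

Part 3 needs no moments. It covers stationary ergodic alternatives as well as those with finitely many structural breaks.

### 5.2 The number of stochastic trends

Let $\hat d$ be the number of eigenvalues greater than $1/\log n$ of the operator
$$
\widehat{\mathcal K}=n^{-2}\sum_{t=1}^n\widehat X_t\otimes\widehat X_t
$$
on $L^2(\nu)$.

**Corollary 2.** Under $H_0$, the process $n^{-1/2}\widehat X_{\lfloor n\cdot\rfloor}$ converges weakly to a Brownian motion in $L^2(\nu)$ with covariance $\Lambda$. If $d=\infty$, then $\hat d\to\infty$ in probability. If $d<\infty$, then $P(\hat d=d)\to1$, and the projection on the first $d$ eigenfunctions of $\widehat{\mathcal K}$ differs from the projection on the range of $\Lambda$ by $O_P(r_n/\sqrt n)$ in operator norm.

Proof: See Appendix.

## 6 Discussion

For the $I(1)$ processes studied here, pointwise ranks determine the latent path, up to pointwise location and scale, with an error far below the size of the path. Procedures that depend continuously on the normalized path and do not need its scale can therefore be made invariant by applying them to the crossing scores.

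Several questions remain. The best exponent of $\log n$ for the Gaussian walk lies between $1/2$ and $7$, and we have not determined it. Our assumptions exclude linear drift, long memory, lattice data, and arguments at which the series is stationary. The optimality in Corollary 1 concerns the Gaussian envelope, and we make no claim about the semiparametric envelope of Jansson (2008). All results are asymptotic, and we have not studied finite-sample performance.

## Appendix: Proofs

Until the proof of Theorem 2, we fix $a>0$ and $s$, omit $s$ from the notation, and take $X_0=0$. The letter $K$ denotes constants that may change from line to line and do not depend on $s$ or $n$. The integer $n$ is large. Put
$$
M=M_n,\qquad B=M\log n,\qquad \phi_j(\cdot)=\Phi_j(\cdot)(s),\qquad \bar\phi_j=\phi_0+\dots+\phi_j,\qquad \Theta_k=\sum_{j\ge k}\theta_j .
$$
Then $\sum_k\Theta_k<\infty$ and $\Theta_k\le K/k$.

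The sum $\Delta_1+\dots+\Delta_{j_0+1}$ equals $\bar\phi_{j_0}(\varepsilon_1)$ plus an independent centered variable. By Jensen's inequality and Assumption 2 with $\xi=1$,
$$
(j_0+1)\mu\ge\mathbb E|\bar\phi_{j_0}(\varepsilon_1)|\ge1-e^{-c_0}.
$$
Hence $1/K\le\mu\le K$.

**Truncation.** Let
$$
\Omega_n=\Big\{\max_{1\le t\le n}\|\varepsilon_t\|\le M,\ \ \sum_{i\ge0}\Theta_{i+1}\|\varepsilon_{-i}\|\le M\Big\}.
$$
Assumption 3 gives $P(\|\varepsilon_0\|>M)=o(1/n)$, and the series has finite mean. Thus $P(\Omega_n)\to1$.

In Lemmas 2 and 3 we condition on $\Omega_n$ and on $(\varepsilon_i)_{i\le0}$. The variables $\varepsilon_1,\dots,\varepsilon_n$ remain i.i.d., and their mean has norm at most $M/n$. Let $e_t$ be their centered versions. These are bounded by $2M$ and have bounded fourth moments. Resampling an unconditioned innovation $\varepsilon$ when its norm exceeds $M$ gives a coupling with $\mathbb E\|e_1-\varepsilon\|\le KM/n$.

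We can write $\Delta_t=b_t+\sum_{j<t}\phi_j(e_{t-j})$, where the $b_t$ are constants and $\sum_{t\le n}|b_t|\le KM$. Let $\mathbb E_u$ denote expectation given $e_1,\dots,e_u$, and let $S_t=\sum_{i=1}^t\bar\phi_\infty(e_i)$. Summability of $\Theta_k$ gives
$$
|\Delta_t|\le KM,\qquad \sum_{t=u+1}^n|\mathbb E_u\Delta_t|\le KM,\qquad |X_t-S_t|\le KM. \tag{1}
$$
The last bound is the Beveridge–Nelson decomposition. Also,
$$
X_t=\mathbb E_uX_t+\sum_{j<t-u}\bar\phi_j(e_{t-j}). \tag{2}
$$

Conditioning multiplies the bound in Assumption 2 by at most $1+K/n$. Hence, if $Z$ is a sum of $m\le n$ independent terms $\bar\phi_j(e_i)$ with distinct indices $j$,
$$
|\mathbb Ee^{i\xi Z}|\le Ke^{-c_0m\min(\xi^2,1)},\qquad \sup_xP(x\le Z\le x+h)\le K(hm^{-1/2}+e^{-c_0m}). \tag{3}
$$
The second bound follows from the first by Esseen's inequality, which bounds the probability by $Kh\int_{|\xi|\le1/h}|\mathbb Ee^{i\xi Z}|\,d\xi$ (Petrov, 1995, Chapter 1).

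Finally, define
$$
\chi_t(x)=\big|\mathbf 1\{X_t>x\}-\mathbf 1\{X_{t-1}>x\}\big|,\qquad C(x)=\sum_{t=1}^n\chi_t(x),
$$
$$
L=\sum_{t=0}^n\delta_{X_t},\qquad D(dx)=\mu L(dx)-C(x)\,dx .
$$
The function $C$ is positive exactly on $[\min X,\max X)$, and $C(X_u)=C_u$. If $X_u\le X_t$, then
$$
\mu(\widehat X_t-\widehat X_u)-(X_t-X_u)=\int_{[X_u,X_t)}\frac{dD}{C}. \tag{4}
$$

The first lemma combines the usual martingale approximation with a self-normalized exponential bound.

**Lemma 1.** Let $F_1,\dots,F_n$ be adapted, and put $V_u=\sum_{t=u+1}^n\mathbb E_uF_t$. Suppose that $|F_t|\le\beta$ and $|V_u|\le\beta$ for all $t,u$. For $y\ge1$, with probability at least $1-Ke^{-y}\log n$,
$$
\Big|\sum_tF_t\Big|\le K\Big\{\Big(\beta y\sum_t|F_t|\Big)^{1/2}+\beta y\Big\}.
$$

**Proof.** Let $|\lambda|\beta\le1/4$. On $|z|\le2|\lambda|\beta$, the derivative of $\log(1+z)$ differs from one by at most $4|\lambda|\beta$. Therefore
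$$
(1+\lambda V_t)\exp(\lambda F_t-4\lambda^2\beta|F_t|)\le1+\lambda(V_t+F_t).
$$
Since $\mathbb E_{t-1}(V_t+F_t)=V_{t-1}$, the process
$$
(1+\lambda V_t)\exp\sum_{i\le t}(\lambda F_i-4\lambda^2\beta|F_i|)
$$
is a positive supermartingale. It starts below 2, and $V_n=0$. Thus $\lambda\sum F_t\le y+4\lambda^2\beta\sum|F_t|$ except with probability $2e^{-y}$. Take a union bound over $\lambda=\pm2^{-i}/(4\beta)$, $0\le i\le\log_2n$. Since $\sum|F_t|\le n\beta$, optimizing over these values gives the claim. $\Box$

**Lemma 2.** There is a number $\kappa$, with $|\kappa|\le K$, such that the following holds. For an interval $J=(x,x']$ of length $h$, put
$$
F_t=\chi_t(x')-\chi_t(x),\qquad F_t'=\mu\mathbf 1\{X_t\in J\}-\int_J\chi_t(z)\,dz+\kappa F_t .
$$
Then, for $0\le u<n$,
$$
\sum_{t=u+1}^n|\mathbb E_uF_t|\le KM(1+h),\qquad \sum_{t=u+1}^n|\mathbb E_uF_t'|\le KM .
$$

The term $\kappa F_t$ is what makes the second bound independent of $h$.

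**Proof.** *Step 1: choice of $\kappa$.* Let $e^0,e^1,\dots$ be independent copies of $e_1$. For $1\le\ell\le n$, put
$$
\Delta^{(\ell)}=\sum_{j<\ell}\phi_j(e^j),\qquad Z^{(\ell)}=\sum_{j<\ell}\bar\phi_j(e^j),
$$
and abbreviate these to $\Delta$ and $Z$.

Let $G$ be $|\Delta|$ or $\Delta|\Delta|$. Write $G-\mathbb EG=\sum_{j<\ell}G_j$, where the martingale differences $G_j$ are obtained by revealing $e^0,e^1,\dots$ in turn. Replacing $e^j$ by an independent copy and using fourth moments gives $\|G_j\|_2\le K\theta_j$. By independence,
$$
\mathbb E(G_je^{i\xi Z})=\mathbb E(G_je^{i\xi Z^{(j+1)}})\ \mathbb Ee^{i\xi(Z-Z^{(j+1)})}.
$$
Since $\|Z^{(j+1)}\|_4^2\le K(j+1)$, the first factor is
$$
i\xi\,\mathbb E\{G_j\bar\phi_j(e^j)\}+O\{\xi^2(j+1)\theta_j\},
$$
and $\mathbb E\{G_j\bar\phi_j(e^j)\}=\operatorname{Cov}\{G,\bar\phi_j(e^j)\}=O(\theta_j)$. The second factor has modulus at most one and differs from $\mathbb Ee^{i\xi Z}$ by at most $K|\xi|\sqrt{j+1}$. Summing over $j$ gives, for all real $\xi$,
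$$
\mathbb E\{(G-\mathbb EG)e^{i\xi Z}\}=i\xi\operatorname{Cov}(G,Z)\,\mathbb Ee^{i\xi Z}+O(\xi^2),\qquad|\operatorname{Cov}(G,Z)|\le K. \tag{5}
$$
The left side is bounded, so it is also $O(|\xi|)$.

Define
$$
\mu_\ell=\mathbb E|\Delta|,\qquad \tau_\ell=\tfrac12\mathbb E(\Delta|\Delta|)-\operatorname{Cov}(|\Delta|,Z),\qquad\kappa=\tau_n/\mu .
$$
The coupling gives $|\mu_\ell-\mu|\le K(\Theta_\ell+M/n)$. From $\|\Delta^{(n)}-\Delta\|_2\le K\Theta_\ell$, $\|Z\|_2\le K\sqrt\ell$ and the covariance bounds above,
$$
|\tau_n-\tau_\ell|\le K\Theta_\ell(1+\sqrt\ell).
$$
Thus $|\kappa\mu_\ell-\tau_\ell|\le K\ell^{-1/2}$.

Let $\Gamma_\xi=|\Delta|\int_0^1e^{-i\xi v\Delta}\,dv$. Then
$$
(1+i\xi\kappa)\Gamma_\xi-\mu_\ell=(|\Delta|-\mu_\ell)+i\xi\big(\kappa|\Delta|-\tfrac12\Delta|\Delta|\big)+O\{\xi^2(\Delta^2+|\Delta|^3)\}.
$$
Multiply by $e^{i\xi Z}$, take expectations and apply (5). The first-order term is $i\xi(\kappa\mu_\ell-\tau_\ell)\mathbb Ee^{i\xi Z}$. Hence
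$$
\big|\mathbb E\big[e^{i\xi Z}\{(1+i\xi\kappa)\Gamma_\xi-\mu_\ell\}\big]\big|\le K(|\xi|\ell^{-1/2}+\xi^2). \tag{6}
$$

*Step 2: removing the remote past from the step.* Put $k=t-u$ and $\ell=\lfloor k/2\rfloor$. We have $|F_t|\le1$ and $\mathbb E_u|F'_t|\le K+|\mathbb E_u\Delta_t|$. By (1), the lags $k\le K\log n$ contribute at most $KM$ to either sum. We may therefore assume that $e^{-c_0(\ell-1)}\le n^{-6}$.

Use Step 1 with $e^j=e_{t-j}$ for $j<\ell$. Let $N$ be an independent centered normal variable with variance $n^{-4}$, and put $\widetilde X=X_t+N$. In $F_t$ and $F_t'$, replace $(X_{t-1},X_t)$ by $(\widetilde X-\Delta,\widetilde X)$, and replace $\mu$ by $\mu_\ell$.

Each endpoint moves by at most $\zeta=|N|+|\Delta_t-\Delta|$, which does not depend on $e_{t-\ell+1},\dots,e_t$. Apply (3) to these innovations. Given everything else, an endpoint passes a specified level with probability at most $K(\zeta+n^{-6})$. The integral over $J$ changes by at most $2\zeta$. The conditional expectations therefore change by at most
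$$
K\big(M/n+\Theta_\ell+|\mathbb E_u\Delta_t|\big).
$$
By (1), these errors sum to at most $KM$.

*Step 3: Fourier inversion.* Work given $e_1,\dots,e_u$. Let $p$ be the density of $\widetilde X$, and let $f(z)$ be the probability that the modified step crosses $z$. Both functions are smooth. The two modified expectations are
$$
\int_Jf'\qquad\text{and}\qquad\int_J(\mu_\ell p-f+\kappa f').
$$
The variable $\widetilde X-Z$ is independent of $(\Delta,Z)$. By (2), (3) and the normal factor, its characteristic function $\psi$ satisfies
$$
\int|\psi(\xi)|\,d\xi\le Kk^{-1/2},\qquad\int|\xi\psi(\xi)|\,d\xi\le K/k .
$$
With the convention $\hat f(\xi)=\int e^{i\xi z}f(z)\,dz$, we have $\hat p=\psi\,\mathbb Ee^{i\xi Z}$ and $\hat f=\psi\,\mathbb E(e^{i\xi Z}\Gamma_\xi)$. Hence $|f'|\le K/k$, and the first expectation is at most $Kh/k$ in absolute value.

The second integrand has transform $\mu_\ell\hat p-(1+i\xi\kappa)\hat f$, and the transform of $\mathbf 1_J$ is bounded by $2/|\xi|$. By (6), the second expectation is at most
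$$
K\int|\psi(\xi)|(k^{-1/2}+|\xi|)\,d\xi\le K/k
$$
in absolute value. Sum over $k\le n$ and use $\log n\le M$. $\Box$

Let $h_0$ be the largest power of two not exceeding $n^{-a-4}$. A *dyadic interval* is an interval $(ih,(i+1)h]\subset[-n^2,n^2]$, where $i$ is an integer and $h\ge h_0$ is a power of two. Suprema, infima and oscillations over an interval are taken over its closure. By (1), the path stays in $[-KnM,KnM]$.

**Lemma 3.** With probability at least $1-n^{-a}$, all of the following hold.

(a) Each dyadic interval of length $h_0$ has $L$-mass at most $K\log n$. The series spends at most $K\log n$ consecutive times in any interval of length one.

(b) For all real $x,x'$,
$$
\big|\sqrt{C(x)}-\sqrt{C(x')}\big|\le K\sqrt{B(1+|x-x'|)}.
$$

(c) If $J$ is dyadic with length $h$ and $\gamma\ge\sup_JC$, then
$$
L(J)\le K(h\gamma+B),\qquad \operatorname{osc}_JC+|D(J)|\le K\sqrt{B(h\gamma+B)}.
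$$

(d) For every $k\ge1$, the set $\{x:0<C(x)\le k\}$ has Lebesgue measure at most $KkM\log^2n$.

**Proof.** Each exceptional event below has probability $o(n^{-a})$ when the constants are large enough.

(a) By (2) and (3), $P(|X_t-X_u|\le h_0)\le Kh_0$ whenever $t-u\ge K\log n$. A union bound proves the first claim. For a fixed large $m$, the conditional probability that $|X_{u+m}-X_u|\le1$ is at most $1/2$. Iterating this bound and summing over starting times proves the second.

(b) Apply Lemma 1 to the two sequences of Lemma 2, with $y=K\log n$. Take $\beta=KM(1+h)$ for $F_t$ and $\beta=KM$ for $F'_t$. Do this for all multiples $x<x'$ of $h_0$ in $[-n^2,n^2]$; there are polynomially many pairs. Note that
$$
\sum_t|F_t|\le\min\{C(x)+C(x'),\,2L(J)\},\qquad\sum_t|F_t'|\le KL(J)+\int_JC. \tag{7}
$$
The first bound gives
$$
|C(x)-C(x')|\le K\sqrt{B(1+h)\{C(x)+C(x')\}}+KB(1+h).
$$
If $\sqrt{C(x)}+\sqrt{C(x')}\ge\sqrt{B(1+h)}$, divide by the left side to obtain (b). Otherwise (b) is immediate. By (a) and (7), rounding a point to the grid changes $C$ by at most $K\log n$. This extends (b) to all points.

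(c) Put $A=L(J)+h\gamma+B$. If $h>1$, then (b) gives $\operatorname{osc}_JC\le K\sqrt{BA}$. If $h\le1$, the same bound follows from Lemma 1 for $F_t$, the bound $2L(J)$ in (7), and rounding. Next,
$$
\sum_tF_t'=D(J)-\mu\mathbf 1\{X_0\in J\}+\kappa\{C(x')-C(x)\}.
$$
Lemma 1 and (7) therefore give $|D(J)|\le K\sqrt{BA}$. Hence $\mu L(J)\le h\gamma+K\sqrt{BA}$, which implies $A\le K(h\gamma+B)$.

(d) It suffices to treat integers $k\le n$. We consider levels $x\ge0$; negative levels are treated in the same way. Let $\sigma(x)$ be the first time at which $X_t>x$, and let $x'>x$.

At an upcrossing of $x$, the series lies in $(x,x+KM]$. By (1), for a suitable constant $K'$, the martingale $S_t-x+K'M$ is at most $KM$ at that time. It stays nonnegative up to and including the next return of $X$ to $(-\infty,x]$, and it is at least $x'-x$ whenever $X_t>x'$. By optional stopping, the conditional probability of exceeding $x'$ before that return is at most $KM/(x'-x)$.

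Let $E(x,x')$ be the event that $\sigma(x')\le n$ and that at most $k$ upcrossings of $x$ have occurred by time $\sigma(x')$. It is determined at time $\sigma(x')$. A union bound over the first $k$ upcrossings shows that, given the past at time $\sigma(x)$, it has probability at most $\min\{1,KkM/(x'-x)\}$.

Let $A_k=\{x\ge0:0<C(x)\le k\}$, and let $|A_k|$ be its measure. If $x_1<\dots<x_q$ belong to $A_k$, then every $E(x_i,x_{i+1})$ occurs. Successive conditioning and integration give
$$
\mathbb E|A_k|^q\le q!\,KnM\Big[\int_0^{KnM}\min\{1,KkM/z\}\,dz\Big]^{q-1}\le n^2(KqkM\log n)^q,
$$
where $K$ does not depend on $q$. Take $q=\lceil\log n\rceil$, apply Markov's inequality, and sum over $k\le n$. $\Box$

**Proof of Theorem 1:** We work on the event of Lemma 3, where the argument is deterministic. Call a dyadic interval $Q$ *regular* if $|Q|\ge1$ and $\inf_QC\ge B|Q|$. Call a dyadic interval of length one *thin* if it is not regular. The maximal regular intervals and the thin intervals are disjoint and cover the range of the series.

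*Step 1: regular intervals.* Let $Q$ be regular and put $\gamma=\inf_QC$. By Lemma 3(b), $\sup_QC\le K\gamma$. We claim that every interval $I\subset Q$ satisfies
$$
\Big|\int_I\frac{dD}C\Big|\le K\log n\,\sqrt{\frac{B(1+|I|)}{\gamma}}\le K\log n. \tag{8}
$$
We use the dyadic form of the argument of Young (1936), at the critical exponent $1/2$.

Let $h_1$ be the power of two in $(B/(2\gamma),B/\gamma]$. Since $B\le\gamma\le n$, we have $h_0\le h_1\le1$. Put $w=1/C$. For dyadic $J\subset Q$ of length $h\ge h_1$, Lemma 3(c) gives
$$
|D(J)|\le K\sqrt{Bh\gamma},\qquad\operatorname{osc}_Jw\le K\gamma^{-2}\sqrt{Bh\gamma}.
$$
When $h=h_1$, the total variation of $D$ on $J$ is at most $KB$.

Let $w_J$ be the value of $w$ at the right endpoint of $J$, and let $J^+$ be the dyadic parent of $J$. Telescoping gives
$$
\int_Jw\,dD=w_JD(J)+\sum_{\substack{H\subsetneq J\\|H|\ge h_1}}(w_H-w_{H^+})D(H)+\sum_{\substack{H\subset J\\|H|=h_1}}\int_H(w-w_H)\,dD,
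$$
where $H$ runs over dyadic intervals. In the first sum, the intervals of length $h$ contribute at most $(|J|/h)\,KBh/\gamma=KB|J|/\gamma$, and there are at most $K\log n$ lengths. The last sum is at most $(|J|/h_1)\,KB^2/\gamma^2\le KB|J|/\gamma$. Since $B|J|\le\gamma$, we obtain
$$
\Big|\int_Jw\,dD\Big|\le K\log n\,\sqrt{B|J|/\gamma}.
$$
A general interval $I\subset Q$ is a disjoint union of dyadic intervals of length at least $h_1$, at most two of each length, together with at most two fragments of dyadic intervals of length $h_1$. Each fragment contributes at most $KB/\gamma$. Summing proves (8).

If $Q$ is maximal, its parent is not regular, so Lemma 3(b) gives $0<C\le KB|Q|$ on $Q$. By Lemma 3(d), there are at most $KBM\log^2n$ maximal regular intervals of each length. There are at most $K\log n$ possible lengths. By (8), all of them together contribute at most $KBM\log^4n=Kr_n$ to (4).

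*Step 2: thin intervals.* On a thin interval $J$, Lemma 3(b) gives $C\le KB$. By Lemma 3(d), at most $2+KBM\log^2n$ thin intervals meet the range. We claim that
$$
\sum_{t:\,X_t\in J,\ X_t<\max X}\frac1{C(X_t)}\le K\log^2n. \tag{9}
$$

Split the visits to $J$ into maximal runs of consecutive times. By Lemma 3(a), each run has at most $K\log n$ points, so it is adjacent in time to a point outside $J$. Call the run *lower* if one such point is below $J$, and *upper* otherwise.

A lower run, together with its connecting step, crosses every level in $J$ strictly below its maximum. Different runs use different steps. Sort the points of the lower runs in decreasing order. By Lemma 3(a), at most $K\log n$ points share a value. Hence the $i$th point is crossed at least $i/(K\log n)-1$ times, and at least once unless it equals $\max X$. The harmonic sum gives (9) for the lower runs. For the upper runs, sort the points in increasing order and argue in the same way.

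By (9), each thin interval contributes at most $K\log^2n$ to (4). Their total contribution is at most $KBM\log^4n=Kr_n$.

*Step 3: conclusion.* Steps 1 and 2 give $\mathcal E_n(s)\le Kr_n$ with conditional probability at least $1-n^{-a}$, uniformly in $s$ and in the conditioning. This proves the first assertion. The event $\Omega_n$ does not depend on $s$, so a union bound gives the assertion about grids. On $\Omega_n$ we always have $\mathcal E_n(s)\le Kn^2$. Taking $a=4$ gives $\mathbb E(\mathbf 1_{\Omega_n}\int\mathcal E_n^2\,d\nu)\le Kr_n^2$. $\Box$

**Proof of Proposition 1:** Take $M=K\log n$ and work on the event of Lemma 3. Let $h$ be a power of two of order $M$ that exceeds every $|\Delta_t|$.

Suppose that $C(X_t)\ge K'BM$, where $K'$ is large. The step from $X_{t-1}$ to $X_t$ meets at most two dyadic intervals of length $h$. By Lemma 3(b), $C\ge C(X_t)/4$ on them, so they are regular. By (4) and (8), the squared error of this increment is at most $KBM\log^2n/C(X_t)$. The sum over these $t$ is at most
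$$
KBM\log^2n\,(\max\widehat X-\min\widehat X)=O_P(\sqrt n\log^5n),
$$
by Theorem 1, (1) and Doob's inequality.

Every other $X_t$ lies in a unit dyadic interval on which $C\le KBM$. By Lemma 3(c) and (d), the number of such $t$ is bounded by a power of $\log n$. Each has error at most $Kr_n$, so their contribution is negligible. $\Box$

**Proof of Theorem 2:** We use a Cramér–Rao argument along a deformation that preserves the ranks. Put
$$
y_t=\max_uX_u-X_t,\qquad\rho=\max_ty_t,\qquad H(y)=\log\{1+\min(y,n^{1/4})\}.
$$
On the space of increments $\Delta\in\mathbb R^n$, define the Lipschitz vector field $v$ by $v_t=H(y_{t-1})-H(y_t)$.

The possible orderings divide $\mathbb R^n$ into polyhedral cones. On the cone of a given ordering, with its maximum at time $t^*$, the variables $(y_t)_{t\ne t^*}$ are linear coordinates. The field moves $y_t$ at speed $H(y_t)$. Hence $v$ is tangent to the faces of the cone, and its Jacobian $\nabla v$ is almost everywhere similar to $\operatorname{diag}\{H'(y_t)\}_{t\ne t^*}$.

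Put $\delta=\langle v,\Delta\rangle-\operatorname{div}v$. The Gaussian divergence identity (Nualart, 2006, Section 1.3) states that $\mathbb E\delta^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\{(\nabla v)^2\}$. Therefore
$$
\mathbb E\delta^2\le\sum_{t=1}^n\mathbb E\frac{2+\Delta_t^2}{\{1+\min(y_{t-1},y_t)\}^2}.
$$

Let $y_t^*$ be the larger of $\max_{u<t}(X_u-X_{t-1})$ and $\max_{u\ge t}(X_u-X_t)$. These two maxima and $\Delta_t$ are independent, and
$$
1+y_t^*\le(1+|\Delta_t|)\{1+\min(y_{t-1},y_t)\}.
$$
The classical bound $P\{\max_{u\le k}(X_u-X_0)\le y\}\le K(1+y)/\sqrt{k+1}$ for $y\ge0$ (Kozlov, 1976) gives
$$
\sum_{t=1}^nP(y_t^*\le y)\le K(1+y)^2\sum_{t=1}^n\{t(n-t+1)\}^{-1/2}\le K(1+y)^2 .
$$
Consequently,
$$
\mathbb E\delta^2\le K\int_0^\infty\frac{\min\{(1+y)^2,n\}}{(1+y)^3}\,dy\le K\log n .
$$

Let $A=y_0/\rho$. Its derivative along $v$ is
$$
\partial_vA=\frac{H(y_0)\rho-y_0H(\rho)}{\rho^2},
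$$
which is nonnegative because $H$ is concave and $H(0)=0$. When $y_0\ge n^{1/4}$, it equals $\log(1+n^{1/4})(\rho-y_0)/\rho^2$. By Donsker's theorem, $\sqrt n\,\partial_vA/\log n$ converges in law to a strictly positive variable.

Let $\widehat A$ be any function of the ranks, and let $f(z)=\max\{-\eta,\min(z,\eta)\}$. Integrate by parts on each cone. There $\widehat A$ is constant, and tangency removes the boundary terms. We obtain
$$
\mathbb E\big[\mathbf 1\{|A-\widehat A|<\eta\}\,\partial_vA\big]=\mathbb E\{f(A-\widehat A)\,\delta\}\le K\eta\sqrt{\log n}.
$$
It follows that
$$
P(|A-\widehat A|<\eta_n)\to0\quad\text{whenever }\eta_n=o\big(\sqrt{(\log n)/n}\big). \tag{10}
$$

Now take $\widehat A=(\max T-T_0)/(\max T-\min T)$, with $0/0=0$. We may assume that $z_n\ge1$. If an increasing affine image of $T$ is uniformly within $2z_n<\rho/2$ of $X$, then $|A-\widehat A|\le8z_n/\rho$. Since $\rho/\sqrt n$ has a strictly positive limit in law, (10) proves the theorem. $\Box$

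**Proof of Corollary 1:** Put $S_t^\circ=\sum_{i=1}^t\Phi(\varepsilon_i)/\mu$. Theorem 1 and the Beveridge–Nelson bound give
$$
\max_{t\le n}\|\widehat X_t-S_t^\circ\|_{L^2(\nu)}=O_P(r_n)=o_P(\sqrt n). \tag{11}
$$

*Part 1.* By (11), $\hat x_t$ is uniformly within $O_P(r_n)$ of a random walk with step variance $\omega^2$ and finite fourth moment. Computed from that walk, the block estimator converges to $\omega^2$ by Chebyshev's inequality. Replacing the walk by $\hat x$ changes its square root by $O_P(r_n/\sqrt m)=o_P(1)$. Donsker's theorem now gives $P_n\overset d\to\mathcal P_0$, and this limit has a continuous distribution.

On $\Omega_n$, $|R_t-R_{t-1}|$ is at most the number of $u$ with $|X_u-X_t|\le KM$. By (2) and (3),
$$
\mathbb E(U_n\mid\Omega_n)\le KM\sum_{t,u}(1+|t-u|)^{-1/2}\le KMn^{3/2}=o(n^{7/4}).
$$
So the probability that $U_n>n^{7/4}$ tends to zero.

*Part 2.* We use three facts about this model from Elliott et al. (1996, Section 2).

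- Under $c=0$, the log-likelihood ratio of the parameter $c$ converges in law to $\frac c2\{W_0(1)^2-1\}-\frac{c^2}2\int_0^1W_0^2$.
- Under the parameter $c$, the process $X_{\lfloor n\cdot\rfloor}/\sqrt n$, divided by the long-run standard deviation of $v$, converges weakly to $W_c$.
- The Neyman–Pearson test against $\bar c$ has limiting power $P(\mathcal P_{\bar c}<q_\alpha)$.

The exponential of the first limit has mean one by Girsanov's theorem. By Le Cam's first lemma, the alternatives are contiguous to the null. Under the null,
$$
n^{-1/2}\max_t|\hat x_t-X_t/\mu|\to0,\qquad\hat\omega\to\omega,\qquad n^{-7/4}U_n\to0
$$
in probability, where $\mu$ and $\omega$ are the null values. By contiguity, the same holds under the parameter $c$. Since $\mu\omega$ is the long-run standard deviation of $v$, we get $P_n\overset d\to\mathcal P_c$. This proves the claim.

*Part 3.* The number $|R_t-R_{t-1}|$ counts the observations in a half-open interval with endpoints $Y_{t-1}$ and $Y_t$. Hence $U_n$ is at least the same statistic $U^*$ computed from the stationary segment alone.

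Let $F_s$ be the distribution function of $Y_0^*(s)$. The ergodic theorem, the ergodic Glivenko–Cantelli theorem and bounded convergence give
$$
\frac{U^*}{(\delta n)^2}\to\int\mathbb E\big|F_s\{Y_1^*(s)\}-F_s\{Y_0^*(s)\}\big|\,\nu(ds)
$$
in probability. The limit is positive, because the quantile function recovers $Y_t^*(s)$ from $F_s\{Y_t^*(s)\}$ almost surely. Thus $P(U_n>n^{7/4})\to1$. $\Box$

**Proof of Corollary 2:** The weak convergence follows from (11) and Donsker's theorem for i.i.d. square-integrable variables in a Hilbert space (Kuelbs, 1973). Call the limit $W$.

Let $\mathcal K^\circ=n^{-2}\sum_tS_t^\circ\otimes S_t^\circ$. By (11),
$$
\|\widehat{\mathcal K}-\mathcal K^\circ\|=O_P(r_n/\sqrt n)=o_P(1/\log n).
$$
The operator $\mathcal K^\circ$ converges in law to $\int_0^1W\otimes W$, which has rank $d$ almost surely. Hence, for each finite $j\le d$, its $j$th eigenvalue has a strictly positive limit in law. If $d<\infty$, its range is contained in that of $\Lambda$, so its remaining eigenvalues vanish. Weyl's inequality gives the assertions about $\hat d$. The Davis–Kahan theorem bounds the difference between the projections by a constant times $\|\widehat{\mathcal K}-\mathcal K^\circ\|$ divided by the $d$th eigenvalue of $\mathcal K^\circ$. This gives the last assertion. $\Box$
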